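\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rs}{R^{\mathrm{sep}}}

\title{Auctioning Multiple Goods with Good-by-Good Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer sells several goods to bidders who have a common prior and quasilinear preferences that are additive across goods. Values may be correlated across bidders and interdependent. The designer knows something about each good and nothing about the dependence across goods. I prove that she cannot improve her worst case by linking the goods, in two settings. In the first, her knowledge is any class of single-good information structures that is convex, closed, and closed under garbling, and the worst equilibrium is played. Separate finite auctions then come arbitrarily close to the minimax regret, or the maxmin revenue, over all continuous mechanisms with compact message spaces. In the second, she knows a finite type space for each good. There is then a joint distribution, which preserves every bidder's beliefs about every good, under which no equilibrium of any participation-securing mechanism beats separate optimal auctions. The first result confirms a conjecture of Zhang (2022) for this class of environments. The second extends the finite-type separation theorem of Carroll (2017) from one agent to many.
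\end{abstract}
\newpage

\section{Introduction}

The theory of optimal auctions is mostly a theory of one good. \cite{myerson81} solves the case of independent values, and \cite{cm88} show how correlation among bidders can be used to remove their rents. With several goods, a Bayesian designer typically gains by linking the sales, even if values are additive and independent \citep{mmw89,kstz22}. Yet lots are commonly sold in separate auctions. \cite{zhang22} offers an explanation. If the designer knows only upper bounds on private values, then separate second-price auctions with random reserves minimize her worst-case regret. He notes that this informational assumption is extreme, and he conjectures that separation survives in many other informational environments.

In this paper I prove a general form of that conjecture. Bidders have a common prior, and their preferences are quasilinear and additive across goods. Within a good, the number of bidders, the correlation of their information and the interdependence of their values are arbitrary. The designer has \emph{good-by-good knowledge}: whether she considers an information structure possible depends only on what it implies for each good viewed alone. For one good she may know the bidders' mean values, for a second the joint distribution of values but not the bidders' beliefs, and for a third the entire type space. I require her knowledge to be convex and closed, and to allow for garblings of the bidders' additional signals. As in \cite{zhang22}, mechanisms must secure participation and are judged at their worst equilibrium.

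The main result (Theorem \ref{t1}) is that separate finite auctions come arbitrarily close to the best guarantee of any continuous mechanism with compact message spaces. This holds for regret and for revenue. When the designer's knowledge about one good places no restriction on the others, the optimal guarantee is the sum of the single-good guarantees.

A second result (Theorem \ref{t2}) covers discontinuous mechanisms and favorable equilibria, provided the designer knows a finite type space for each good. I construct a joint distribution under which running the optimal single-good mechanisms side by side is exactly optimal in the Bayesian sense. With one bidder this is the finite case of the theorem of \cite{carroll17}.

Neither result requires a solution of the single-good problem. This matters because such solutions are rare. The proof in \cite{zhang22} uses an explicit worst case in which only one bidder values each good, so that there is no competition. A designer who knows that several bidders have positive mean values, or who knows the type space, will in general face competition and correlated types. Joining the goods then raises two difficulties. A bidder's information about one good may tell him about his rivals for another, which changes the single-good problem. And the designer may use the rivals' reports about one good to check a bidder's report about another. Making each bidder's values comonotonic across goods need not even be feasible: two bidders' values may move together for one good and in opposite directions for another.

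The joint distribution that I use is built as follows. For each good, duality attaches to each bidder an integer \emph{counter}, which measures how many steps separate him from opting out. Optimality with respect to payments forces the bidders' counters to be independent and geometric, however correlated their types are. The counters therefore have the same law for every good. Nature draws one counter per bidder, uses it for all goods, and draws the goods independently given the counters. A bidder's counter is independent of what his rivals know, so sharing it across goods leaks nothing. And moving a counter by one step is a single deviation that imposes the relevant incentive constraints of all goods at once.

Section \ref{s:model} sets up the model and Section \ref{s:method} describes the method. Section \ref{s:main} proves Theorem \ref{t1}, and Section \ref{s:known} proves Theorem \ref{t2}. Section \ref{s:special} treats special cases. Section \ref{s:disc} discusses the assumptions, and Section \ref{s:conc} concludes.

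\subsection{Related Work}

The closest work is \cite{carroll17}. He shows that a principal who knows the marginal distribution of each component of a single agent's type should screen the components separately. His worst case is generated by Markov chains that are built from dual multipliers, one for each component, and that are reset simultaneously. The idea of sharing a clock across components is his. What I add is that the clocks of many bidders can be shared consistently when their types are correlated and their values are interdependent, and that this can also be done when beliefs are unknown and the equilibrium is adversarial.

Other single-buyer results include \cite{gl18}, who allow a budget, \cite{cz22}, who obtain separation across categories of goods under moment conditions and informational ambiguity, and \cite{dr21}, who obtain bundling when the joint prior is known and exchangeable. With many bidders, \cite{kkr20} and \cite{zhang22} prove separation when only upper bounds are known. The former consider dominant-strategy mechanisms and symmetric bounds. The latter allows general mechanisms and general bounds. I am not aware of an earlier separation theorem for many bidders with general knowledge about each good.

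The solution concept follows \cite{bd20,bd21,bd24a}. I also borrow from the dual reductions of \cite{bd24b}, which build on \cite{myerson97}. They read the multipliers on equilibrium constraints as Markov chains, and reduce messages and signals to integers that count steps. Independent geometric signals are a feature of their theory. I keep the bidders' original information alongside the counters and use the counters to join different goods. The notion of garbling is the individual sufficiency of \cite{bm16}. \cite{bctyz26} solve single-good problems in which the designer knows expected order statistics. Their environments with independent and identically distributed values are not convex, and Theorem \ref{t1} does not cover them.

\section{Model}\label{s:model}

There are $I$ bidders, indexed by $i$, and $J$ goods, indexed by $j$. State, observation and signal spaces are compact metric spaces, and $\Delta(\cdot)$ denotes the Borel probability measures with the weak$^*$ topology.

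Good $j$ has a finite set $X^j$ of outcomes and a state $\theta^j\in\Theta^j$. Bidder $i$ observes $\theta_i^j\in\Theta_i^j$, a continuous function of $\theta^j$. His value for outcome $x$ is $v_i^j(x,\theta^j)$. One outcome, no sale, is worth zero to every bidder. The designer has a benchmark $b^j(x,\theta^j)$. Values and benchmarks are continuous in the state and are extended linearly to $\Delta(X^j)$. I write $\Theta=\times_j\Theta^j$, $\Theta_i=\times_j\Theta_i^j$ and $\theta_i=(\theta_i^j)_j$. Values are private if $v_i^j$ depends on the state only through $\theta_i^j$, but I do not assume this.

A \emph{mechanism} $\M$ has standard Borel message spaces $M_i$, measurable allocation rules $q^j:M\to\Delta(X^j)$ on $M=\times_iM_i$, and measurable payment rules $t_i:M\to\mathbb{R}$ that are bounded below. Bidder $i$'s payoff and the designer's ex-post regret are
\[
U_i(m,\theta)=\sum_j v_i^j(q^j(m),\theta^j)-t_i(m),\qquad
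r(m,\theta)=\sum_j b^j(q^j(m),\theta^j)-\sum_i t_i(m).
\]
If $b^j$ is the full surplus $\max_x\sum_iv_i^j(x,\theta^j)$, this is the regret in \cite{zhang22}. If $b^j=0$, minimizing regret is maximizing revenue. Every mechanism must secure participation: each bidder has a message $0$ with
\[
U_i((0,m_{-i}),\theta)\ge0\quad\text{for all }m_{-i}\text{ and }\theta.\tag{PS}\label{ps}
\]
A mechanism is \emph{continuous} if its message spaces are compact metric spaces and its rules are continuous. Every \emph{finite} mechanism, one with finitely many messages, is continuous.

An \emph{information structure} is a distribution $\delta\in\Delta(\Theta\times S)$, where $S=\times_iS_i$. It is the bidders' common prior. Bidder $i$'s type consists of his observation $\theta_i$ and an additional signal $s_i$. Let $\Sigma(\M,\delta)$ be the set of Bayes Nash equilibria, and let $ER(\M,\delta,\sigma)$ be the expectation of $r$ in the equilibrium $\sigma$. Mechanisms and information structures for good $j$ alone are defined in the same way and carry a superscript $j$.

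The \emph{projection} $\delta^{[j]}$ of $\delta$ is the information structure for good $j$ in which bidder $i$'s additional signal is $(\theta_i^{-j},s_i)$. It describes the state of good $j$ and all that the bidders know about it.

\begin{definition}
A single-good structure $\tilde\delta^j$ is a \emph{garbling} of $\delta^j$ if there are random variables with $(\theta^j,s)\sim\delta^j$ and $(\theta^j,\tilde s)\sim\tilde\delta^j$ such that, for each $i$, the conditional law of $\tilde s_i$ given $(\theta^j,s)$ depends only on $(\theta_i^j,s_i)$.
\end{definition}

Thus a garbling keeps the distribution of the state and tells no bidder anything new about the state or about the others' original signals.

\begin{definition}\label{d:know}
\emph{Good-by-good knowledge} is a nonempty class $\C$ of tuples $(\delta^1,\dots,\delta^J)$ of single-good information structures with two properties.
\begin{enumerate}
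\item[(A1)] For any given signal spaces, the tuples in $\C$ with these signal spaces form a closed convex set.
\item[(A2)] If a tuple belongs to $\C$, so does every tuple of garblings of its components.
\end{enumerate}
An information structure $\delta$ is \emph{admissible} if $(\delta^{[1]},\dots,\delta^{[J]})\in\C$. The knowledge is a \emph{product} if $\C=\C^1\times\dots\times\C^J$.
\end{definition}

\begin{example}[Unknown beliefs]\label{e1}
The designer knows that the tuple of distributions of $\theta^1,\dots,\theta^J$ lies in a nonempty closed convex set, and she knows nothing about the signals. This allows known supports, means, other moments, marginals and joint distributions across bidders. The model with additional information in the Appendix of \cite{zhang22} is the case of private values with only the supports known.
\end{example}

\begin{example}[Known beliefs]\label{e2}
The designer knows the distribution $\pi^j$ of each $\theta^j$, and she knows that $s_i$ is independent of $\theta^j$ given $\theta_i^j$ in each projection. In other words, she knows the type space of each good.
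\end{example}

The Appendix checks (A1) and (A2) for both examples. Different goods may be of different kinds.

The \emph{regret cap} of a mechanism is
\[
GER(\M)=\sup_{\delta\text{ admissible}}\ \sup_{\sigma\in\Sigma(\M,\delta)}ER(\M,\delta,\sigma),
\]
with $\sup\emptyset=-\infty$. The \emph{minimax regret} $R^*$ is the infimum of $GER(\M)$ over continuous mechanisms. Under product knowledge, $R^j$ denotes the minimax regret for good $j$ alone with knowledge $\C^j$.

\section{Methodology}\label{s:method}

I define a number $\Rs$ that involves single-good problems only. It is easy to show that separate mechanisms approach $\Rs$. The work is to show that no continuous mechanism does better. For this I do not construct a bad equilibrium directly. I first express the regret cap of a given mechanism as a linear inequality that every admissible distribution of states and messages must satisfy. I then evaluate this inequality at a joint distribution under which it splits across goods.

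I use the following case of the minimax theorem of \cite{sion58}. Let $A$ and $B$ be nonempty convex subsets of topological vector spaces, with $A$ compact. If $F:A\times B\to\mathbb{R}$ is affine and continuous in each argument, then $\max_{a}\inf_{b}F(a,b)=\inf_{b}\max_{a}F(a,b)$. I also use two elementary facts.

\begin{lemma}\label{l:adm}
(a) Suppose that $\delta$ is admissible and that the bidders independently draw new signals $m_i$ from distributions that depend on their own types. Then the law of $(\theta,m)$ is admissible. (b) The admissible structures with given signal spaces form a nonempty compact convex set.
\end{lemma}

\begin{proof}
In (a), each projection of the new structure is a garbling of the corresponding projection of $\delta$, so (A2) applies. In (b), projections are affine and continuous, so (A1) gives convexity and compactness. For nonemptiness, take a tuple in $\C$ and draw its components independently. The projections of the resulting structure are garblings of the components, so it is admissible. Now apply (a) with constant new signals.
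\end{proof}

\section{Main Result}\label{s:main}

I define separate mechanisms in Section \ref{s:sep} and the joint distribution in Section \ref{s:joint}. The statement is in Section \ref{s:stmt} and the proof in Section \ref{s:proof}.

\subsection{Separate Mechanisms}\label{s:sep}

Let $\M^1,\dots,\M^J$ be single-good mechanisms. In the \emph{separate mechanism} $\bigotimes_j\M^j$, each bidder sends one message for each good. The outcome for good $j$ is determined by $\M^j$, and the payments are added up. The message $(0,\dots,0)$ secures participation. Define
\[
G(\M^1,\dots,\M^J)=\sup_{(\delta^1,\dots,\delta^J)\in\C}\ \sum_j\ \sup_{\sigma^j\in\Sigma(\M^j,\delta^j)}ER(\M^j,\delta^j,\sigma^j),
\]
and let $\Rs$ be the infimum of $G$ over tuples of \emph{finite} single-good mechanisms.

\subsection{Joint Distribution}\label{s:joint}

Fix a number $N\ge1$. Let $\rho=N/(N+1)$, and let $\gamma(n)=(1-\rho)\rho^n$ for $n=0,1,\dots$. For a vector $k=(k_1,\dots,k_I)$ of nonnegative integers, write $\gamma(k)=\prod_i\gamma(k_i)$. Let $e_i$ be the $i$th unit vector.

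A \emph{list} of bidder $i$ for good $j$ is a finite sequence of elements of $\Theta_i^j$, possibly the empty sequence $\emptyset$. Let $L_i^j$ be the one-point compactification of the disjoint union $\bigsqcup_{n\ge0}(\Theta_i^j)^n$. It is compact and metrizable, and $\emptyset$ is an isolated point. The added point $\infty$ has infinite length. For $\ell^j\in L^j=\times_iL_i^j$, let $\ell^j\oplus\theta_i^j$ be the profile in which $\theta_i^j$ is appended to bidder $i$'s list and the other lists are unchanged. Appending leaves $\infty$ fixed, and it is a continuous operation.

I call $\mu^j\in\Delta(\Theta^j\times L^j)$ \emph{balanced} if, for each $i$ and each bounded measurable $f$,
\begin{equation}\label{bal}
N\,\E\big[f(\ell^j\oplus\theta_i^j)\big]=(N+1)\,\E\big[f(\ell^j)\one\{\ell_i^j\ne\emptyset\}\big].
\end{equation}

\begin{lemma}\label{l:bal}
Let $\mu^j$ be balanced, and let $\mu_k^j$ be its conditional law given that the vector of list lengths is $k$.
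\begin{enumerate}
\item[(a)] The vector of list lengths has law $\gamma$.
\item[(b)] The law of $\ell^j\oplus\theta_i^j$ under $\mu_k^j$ equals the law of $\ell^j$ under $\mu^j_{k+e_i}$.
\item[(c)] The law of $(\theta_i^j,\ell_i^j)$ under $\mu_k^j$ depends on $k$ only through $k_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $f=\one\{\ell_i^j=\infty\}$ in \eqref{bal} shows that lists are almost surely finite. Taking $f$ to be the indicator of the length vector $k+e_i$ gives $\Pr(k+e_i)=\rho\Pr(k)$ for all $k$ and $i$. This proves (a). Multiplying that indicator by an arbitrary bounded measurable function proves (b).

For (c), apply (b) to a bidder $i'\neq i$. It shows that $\ell_i^j$ has the same law under $\mu_k^j$ and $\mu^j_{k+e_{i'}}$. Hence the law of $\ell_i^j$ depends only on $k_i$. By (b) for bidder $i$, the law of $(\ell_i^j,\theta_i^j)$ under $\mu^j_k$ is the law of $\ell_i^j$ under $\mu^j_{k+e_i}$, which depends only on $k_i$.
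\end{proof}

Given balanced distributions $\mu^1,\dots,\mu^J$, the joint distribution $\mu^*$ is defined in three steps.

\medskip
\noindent\textbf{\textit{Step 1: Counters.}} Draw $k$ from $\gamma$.

\noindent\textbf{\textit{Step 2: Conditional Independence.}} Given $k$, draw $(\theta^j,\ell^j)$ from $\mu_k^j$, independently across goods.

\noindent\textbf{\textit{Step 3: Signals.}} Give bidder $i$ the signal $\ell_i=(\ell_i^1,\dots,\ell_i^J)$.

\medskip
All of bidder $i$'s lists have length $k_i$, so $\ell_i$ can be read as a single list of $k_i$ elements of $\Theta_i$. I write $\ell\oplus\theta_i$ for the profile in which $\theta_i$ is appended to this list.

\begin{lemma}\label{l:glue}
If $(\mu^1,\dots,\mu^J)\in\C$ and each $\mu^j$ is balanced, then $\mu^*$ is admissible. Moreover, for each $i$ and each bounded measurable $f$,
\begin{equation}\label{bal2}
N\,\E_{\mu^*}[f(\ell\oplus\theta_i)]=(N+1)\,\E_{\mu^*}[f(\ell)\one\{k_i\ge1\}].
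\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{l:bal}(a), $(\theta^j,\ell^j)$ has law $\mu^j$. Condition on this pair, which determines $k$. The pairs $(\theta_i^{j'},\ell_i^{j'})$ for $j'\ne j$ are then independent. By Lemma \ref{l:bal}(c), their laws depend only on $k_i$, the length of $\ell_i^j$. So the $j$th projection of $\mu^*$ is a garbling of $\mu^j$, and $\mu^*$ is admissible by (A2).

By Lemma \ref{l:bal}(b) and Step 2, the law of $\ell\oplus\theta_i$ given $k$ is the law of $\ell$ given $k+e_i$. Since $\gamma(k+e_i)=\rho\gamma(k)$, summing over $k$ gives \eqref{bal2}.
\end{proof}

\subsection{Formal Statement: Theorem \ref{t1}}\label{s:stmt}

\begin{theorem}\label{t1}
Suppose that the designer has good-by-good knowledge. Then $R^*$ is finite and $R^*=\Rs$. For every $\epsilon>0$, there is a finite separate mechanism whose regret cap is at most $R^*+\epsilon$. If the knowledge is a product, then $R^*=\sum_jR^j$, and combining mechanisms that attain the $R^j$ gives a separate mechanism with regret cap at most $R^*$.
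\end{theorem}

\subsection{Proof of Theorem \ref{t1}}\label{s:proof}

\subsubsection{Upper Bound on Regret for Separate Mechanisms}

\begin{proposition}\label{p1}
For any single-good mechanisms, $GER(\bigotimes_j\M^j)\le G(\M^1,\dots,\M^J)$. In particular, $R^*\le\Rs<\infty$.
\end{proposition}

\begin{proof}
Fix an admissible $\delta$ and an equilibrium $\sigma$ of the separate mechanism. Let $\sigma_i^j$ be the marginal of $\sigma_i$ on the messages for good $j$. It is a strategy under $\delta^{[j]}$, because bidder $i$'s type there is again $(\theta_i,s_i)$. Expected payoffs and expected regret are sums over goods, and the $j$th term depends only on $\sigma^j$. Expected payments are finite, since they are bounded below and \eqref{ps} holds. A profitable deviation from $\sigma_i^j$ would therefore give a profitable deviation from $\sigma_i$. So $\sigma^j\in\Sigma(\M^j,\delta^{[j]})$ for every $j$, and the projections form a tuple in $\C$. This proves the inequality. Never selling shows that $\Rs<\infty$.
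\end{proof}

\subsubsection{Lower Bound on Regret for Continuous Mechanisms}

The first lemma converts a regret cap into a linear inequality.

\begin{lemma}\label{l:mult}
Let $\M$ be continuous, and let $c>GER(\M)$ be a real number. There are $N\ge1$ and Markov kernels $P_i:M_i\times\Theta_i\to\Delta(M_i)$ such that, for every admissible $\mu\in\Delta(\Theta\times M)$,
\begin{equation}\label{cert}
\E_\mu\Big[r(m,\theta)-N\sum_i\big(U_i((m_i',m_{-i}),\theta)-U_i(m,\theta)\big)\Big]\le c,
\end{equation}
where $m_i'$ is drawn from $P_i(m_i,\theta_i)$. Moreover, $\M$ has an equilibrium under some admissible structure, and $R^*>-\infty$.
\end{lemma}

\begin{proof}
Consider the convex cone of functions
\[
g(m,\theta)=\sum_i\sum_{d\in D_i}\alpha_{i,d}(m_i,\theta_i)\big(U_i((d,m_{-i}),\theta)-U_i(m,\theta)\big),
\]
where each $D_i\subseteq M_i$ is finite and each $\alpha_{i,d}$ is continuous and nonnegative. Fix an admissible $\mu$. If $\E_\mu g>0$ for some $g$, then $\inf_g\E_\mu[r-g]=-\infty$. Otherwise, for every $i$ and $d$, the expected gain from switching to $d$, conditional on $(m_i,\theta_i)$, is almost surely nonpositive. By continuity and separability, this holds for all $d$ simultaneously. Sending one's signal is then an equilibrium under $\mu$, so $\E_\mu r\le GER(\M)$. In both cases, $\inf_g\E_\mu[r-g]\le GER(\M)$.

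By Lemma \ref{l:adm}(b) and the minimax theorem, there is a single $g$ with $\E_\mu[r-g]\le c$ for all admissible $\mu$. Choose $N\ge1$ with $\sum_d\alpha_{i,d}\le N$ everywhere, for every $i$. Let $P_i$ move to $d$ with probability $\alpha_{i,d}/N$ and stay at $m_i$ with the remaining probability. This gives \eqref{cert}.

For the last claim, take any admissible structure. Let each bidder start at $0$ and apply $P_i(\cdot,\theta_i)$ a number of times drawn independently and uniformly from $\{0,\dots,K-1\}$. The resulting $\mu$ is admissible by Lemma \ref{l:adm}(a). The gains in \eqref{cert} telescope and are $O(1/K)$. Hence $c\ge\min r$. Since $c>GER(\M)$ was arbitrary, $GER(\M)>-\infty$, so an equilibrium exists under some admissible structure. In any equilibrium, \eqref{ps} bounds expected revenue by expected total value. Therefore $GER(\M)\ge\sum_j\min_{x,\theta^j}(b^j-\sum_iv_i^j)$, a bound that does not depend on $\M$.
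\end{proof}

By Proposition \ref{p1} and Lemma \ref{l:mult}, $\Rs$ is finite. The next lemma shows that the single-good problems have balanced worst cases. For $x\in\Delta(X^j)$, let
\[
\underline v_i^j(x)=\min_{\theta^j\in\Theta^j}v_i^j(x,\theta^j).
\]
This function is concave and Lipschitz. For measurable $y:L^j\to\Delta(X^j)$, define
\begin{multline*}
\Phi^j(y,\mu^j)=\E_{\mu^j}\Big[b^j(y(\ell^j),\theta^j)-N\sum_i\Big(v_i^j(y(\ell^j\oplus\theta_i^j),\theta^j)-v_i^j(y(\ell^j),\theta^j)\Big)\\
-(N+1)\sum_i\one\{\ell_i^j=\emptyset\}\,\underline v_i^j(y(\ell^j))\Big].
\end{multline*}

\begin{lemma}\label{l:single}
For every $N\ge1$, there is a tuple $(\mu^1,\dots,\mu^J)\in\C$ of balanced distributions such that $\sum_j\Phi^j(y^j,\mu^j)\ge\Rs$ for all measurable $y^1,\dots,y^J$.
\end{lemma}

\begin{proof}
Let $A$ be the set of tuples in $\C$ with signal spaces $L^1,\dots,L^J$. It is nonempty by (A2), and it is compact and convex by (A1). Let $B$ be the set of tuples of continuous single-good mechanisms $(y^j,t^j)$ that have message spaces $L^j$ and in which the empty list secures participation. It is a nonempty convex set, to which I give the supremum norm. Write $U_i^j$ and $r^j$ for the payoffs and the regret in such a mechanism. On $A\times B$ define
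\[
F=\sum_j\E_{\mu^j}\Big[r^j(\ell^j,\theta^j)-N\sum_i\big(U_i^j(\ell^j\oplus\theta_i^j,\theta^j)-U_i^j(\ell^j,\theta^j)\big)\Big].
\]
This function is affine and continuous in each argument.

I first show that $\max_AF\ge\Rs$ for every element of $B$. Fix $\epsilon>0$. By uniform continuity, there are finite sets $D_i^j\subseteq L_i^j$ containing $\emptyset$, and measurable rounding maps $L_i^j\to D_i^j$, such that rounding bidder $i$'s list never changes $U_i^j$ by more than $\epsilon$. Restrict the mechanisms to these finite sets. By the definition of $\Rs$, there are a tuple in $\C$ and equilibria of the restricted mechanisms whose expected regrets sum to at least $\Rs-\epsilon$. Let $\mu^j$ be the equilibrium law of the state and the messages for good $j$. By (A2), these laws form an element of $A$. No bidder gains by appending his observation to his equilibrium list and then rounding. So each expected gain in $F$ is at most $\epsilon$, and $F\ge\Rs-(1+NIJ)\epsilon$. Since $\epsilon$ was arbitrary, $\max_AF\ge\Rs$.

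By the minimax theorem, there is one tuple $(\mu^1,\dots,\mu^J)\in A$ for which $F\ge\Rs$ on all of $B$. The payment rule $t_i^j$ enters $F$ through
\begin{equation}\label{pay}
N\,\E_{\mu^j}[t_i^j(\ell^j\oplus\theta_i^j)]-(N+1)\,\E_{\mu^j}[t_i^j(\ell^j)].
\end{equation}
For continuous $f$, any real multiple of $f\cdot\one\{\ell_i^j\ne\emptyset\}$ can be added to $t_i^j$ without leaving $B$. Since $F$ is bounded below, such an addition cannot change \eqref{pay}. An appended list is never empty, so this is \eqref{bal} for continuous $f$. Both sides of \eqref{bal} are integrals against finite measures, so the identity extends to bounded measurable $f$. Thus each $\mu^j$ is balanced.

By \eqref{bal}, the expression \eqref{pay} equals $-(N+1)\E_{\mu^j}[t_i^j(\ell^j)\one\{\ell_i^j=\emptyset\}]$. For continuous $y^j$, the payments $t_i^j=\underline v_i^j(y^j)$ give an element of $B$, at which $F=\sum_j\Phi^j(y^j,\mu^j)$. This proves the inequality for continuous $y^j$.

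Finally, \eqref{bal} shows that the law of $\ell^j\oplus\theta_i^j$ is at most $1/\rho$ times the law of $\ell^j$. Hence $\Phi^j(\cdot,\mu^j)$ is Lipschitz in the $L^1$ norm with respect to the law of $\ell^j$. Continuous maps into $\Delta(X^j)$ are dense among measurable ones in this norm, so the inequality extends to all measurable $y^j$.
\end{proof}

\begin{proposition}\label{p2}
Every continuous mechanism $\M$ satisfies $GER(\M)\ge\Rs$.
\end{proposition}

\begin{proof}
Fix a real number $c>GER(\M)$. Take $N$ and $P_i$ from Lemma \ref{l:mult}. For this $N$, take $\mu^1,\dots,\mu^J$ from Lemma \ref{l:single}, and form $\mu^*$. All expectations below are under $\mu^*$.

Let a bidder with the list $\ell_i=(a_1,\dots,a_{k_i})$ choose a message by starting at $0$ and applying $P_i(\cdot,a_1),\dots,P_i(\cdot,a_{k_i})$ in turn, independently of the other bidders. By Lemmas \ref{l:glue} and \ref{l:adm}(a), the law of $(\theta,m)$ is admissible. Let $\hat q^j(\ell)$ and $\hat t_i(\ell)$ be the expected allocations and payments generated by the lists $\ell$. One further application of $P_i(\cdot,\theta_i)$ has the same effect as appending $\theta_i$ to the list. So \eqref{cert} becomes
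\begin{align}
c\ \ge\ &\sum_j\E\Big[b^j(\hat q^j(\ell),\theta^j)-N\sum_i\Big(v_i^j(\hat q^j(\ell\oplus\theta_i),\theta^j)-v_i^j(\hat q^j(\ell),\theta^j)\Big)\Big]\notag\\
&+\sum_i\Big(N\,\E[\hat t_i(\ell\oplus\theta_i)]-(N+1)\,\E[\hat t_i(\ell)]\Big).\label{split}
\end{align}

Consider the payments. By \eqref{bal2}, the $i$th term in the second line equals $-(N+1)\E[\hat t_i(\ell)\one\{k_i=0\}]$. When $k_i=0$, bidder $i$ sends $0$. Since \eqref{ps} holds at every point of the product $\Theta$, we then have $\hat t_i(\ell)\le\sum_j\underline v_i^j(\hat q^j(\ell))$. So the second line of \eqref{split} is at least
\begin{equation}\label{bdry}
-(N+1)\sum_j\sum_i\E\big[\one\{k_i=0\}\,\underline v_i^j(\hat q^j(\ell))\big].
\end{equation}

Consider next the allocations. Let $\nu_k^{-j}$ be the law of $\ell^{-j}$ given the counters $k$. For a profile $\ell^j$ with length vector $k$, define
\[
y^j(\ell^j)=\int\hat q^j(\ell^j,\ell^{-j})\,d\nu_k^{-j}(\ell^{-j}),
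\]
and define $y^j$ arbitrarily if some list is $\infty$. Given $(\theta^j,\ell^j)$, the lists for the other goods have law $\nu_k^{-j}$. After bidder $i$ appends his observations to them, they have law $\nu_{k+e_i}^{-j}$, by Lemma \ref{l:bal}(b) and Step 2. The length vector of $\ell^j\oplus\theta_i^j$ is also $k+e_i$. Therefore
\[
\E[\hat q^j(\ell)\mid\theta^j,\ell^j]=y^j(\ell^j),\qquad
\E[\hat q^j(\ell\oplus\theta_i)\mid\theta^j,\ell^j]=y^j(\ell^j\oplus\theta_i^j).
\]
By linearity, $\hat q^j$ can be replaced by $y^j$ in the first line of \eqref{split}. By the concavity of $\underline v_i^j$, the same replacement can only lower \eqref{bdry}. Hence $c\ge\sum_j\Phi^j(y^j,\mu^j)\ge\Rs$. Since $c>GER(\M)$ was arbitrary, the proposition follows.
\end{proof}

Propositions \ref{p1} and \ref{p2} give $R^*=\Rs$, and Proposition \ref{p1} shows that finite separate mechanisms approach this value. Under product knowledge, $G$ is the sum of the single-good regret caps. The case $J=1$ shows that finite mechanisms approach each $R^j$. So $\Rs=\sum_jR^j$, and the last claim follows from Proposition \ref{p1}. This proves Theorem \ref{t1}.

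\section{Known Type Spaces}\label{s:known}

Now fix a prior $\pi^j\in\Delta(\Theta^j)$ for each good, and suppose that there are no additional signals. Assume that each observation $\theta_i^j$ takes finitely many values under $\pi^j$. Let $B^j$ be the smallest expected regret for good $j$ among direct mechanisms that are Bayesian incentive compatible (BIC) and interim individually rational (BIR). This is the value of a feasible and bounded linear program. An optimal direct mechanism can be made to satisfy \eqref{ps} by adding a message that cancels the sale and all payments. Truth-telling remains an equilibrium. Call the resulting mechanism $\M^{j*}$.

Say that $\pi\in\Delta(\Theta)$ is \emph{belief-preserving} if its marginals are $\pi^1,\dots,\pi^J$ and, for all $i$ and $j$, $\theta_i^{-j}$ is independent of $\theta^j$ given $\theta_i^j$.

\begin{theorem}\label{t2}
Suppose that each observation takes finitely many values. Under every belief-preserving distribution, truth-telling is an equilibrium of $\bigotimes_j\M^{j*}$ with expected regret $\sum_jB^j$. Conversely, there is a belief-preserving distribution of the form
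\begin{equation}\label{form}
\pi^*(d\theta)=\prod_ic_i(\theta_i)\prod_j\pi^j(d\theta^j)
\end{equation}
under which every equilibrium of every mechanism has expected regret at least $\sum_jB^j$.
\end{theorem}

\begin{proof}
Under a belief-preserving distribution, bidder $i$'s belief about $\theta^j$ is the same as in the single-good problem. The first claim follows from additivity.

For the second claim, discard observations of probability zero. The density in \eqref{form} depends only on observations. I may therefore replace $v_i^j$ and $b^j$ by their conditional expectations given $(\theta_1^j,\dots,\theta_I^j)$, defined arbitrarily at null profiles, and treat $\Theta^j$ as the finite set $\times_i\Theta_i^j$. I suppress $j$ in Steps 1 and 2.

\medskip
\noindent\textbf{\textit{Step 1: Multipliers.}} For a direct mechanism, let $U_i(\theta',\theta)$ be the payoff in state $\theta$ when the reports are $\theta'$. By linear programming duality, there are multipliers $\alpha_i(\theta_i,\theta_i')\ge0$ on BIC and $\beta_i(\theta_i)\ge0$ on BIR such that all allocation and payment rules satisfy
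\[
\E_\pi\Big[r(\theta,\theta)-\sum_i\Big(\beta_i(\theta_i)U_i(\theta,\theta)+\sum_{\theta_i'}\alpha_i(\theta_i,\theta_i')\big(U_i(\theta,\theta)-U_i((\theta_i',\theta_{-i}),\theta)\big)\Big)\Big]\ge B.
\]
The diagonal entries of $\alpha_i$ do not affect this inequality. Choose them so that $\beta_i(\theta_i)+\sum_{\theta_i'}\alpha_i(\theta_i,\theta_i')=N+1$, with one large $N$ for all bidders, types and goods. Define $\rho$ and $\gamma$ from $N$ as before. Let $K_i=\alpha_i/(N+1)$, a substochastic matrix. Payments are unrestricted, so their coefficients must vanish:
\begin{equation}\label{eig}
\sum_{\theta_i}\pi(\theta_i,\theta_{-i})K_i(\theta_i,\theta_i')=\rho\,\pi(\theta_i',\theta_{-i})\quad\text{for all }i,\theta_i',\theta_{-i}.
\end{equation}
For an allocation rule $y:\Theta\to\Delta(X)$, define
\[
V_i(y)=\E_\pi[v_i(y(\theta),\theta)],\qquad
\tilde V_i(y)=\E_\pi\Big[\sum_{\theta_i'}K_i(\theta_i,\theta_i')\,v_i(y(\theta_i',\theta_{-i}),\theta)\Big].
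\]
What remains of the inequality is
\begin{equation}\label{virt}
\E_\pi[b(y(\theta),\theta)]-(N+1)\sum_i\big(V_i(y)-\tilde V_i(y)\big)\ge B\quad\text{for all }y.
\end{equation}

\medskip
\noindent\textbf{\textit{Step 2: Counters.}} Let $h_i(\theta_i,n)$ be the probability that the chain $K_i$, started at $\theta_i$, makes exactly $n$ moves before it is killed. Thus $h_i(\cdot,0)=\one-K_i\one$ and $h_i(\cdot,n)=K_ih_i(\cdot,n-1)$. Iterating \eqref{eig} gives
\begin{equation}\label{geo}
\sum_{\theta_i}\pi(\theta_i,\theta_{-i})h_i(\theta_i,n)=\gamma(n)\sum_{\theta_i}\pi(\theta_i,\theta_{-i}).
\end{equation}
Summing over $n$ and $\theta_{-i}$ shows that $\sum_nh_i(\theta_i,n)=1$ for every $\theta_i$. Define
\[
w_k(\theta)=\prod_i\frac{h_i(\theta_i,k_i)}{\gamma(k_i)},\qquad \pi_k(\theta)=\pi(\theta)w_k(\theta).
\]
Identity \eqref{geo} also holds for any marginal of $\pi$ that includes bidder $i$. So the bidders can be summed out of $\pi_k$ one at a time. This shows that $\pi_k$ is a probability distribution, and that its marginal on $\theta_i$ depends on $k$ only through $k_i$. Also, $\sum_k\gamma(k)w_k(\theta)=1$ for every $\theta$.

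\medskip
\noindent\textbf{\textit{Step 3: Joint Distribution.}} Draw $k$ from $\gamma$, and then draw $\theta^j$ from $\pi_k^j$, independently across goods. The law $\pi^*$ of $\theta$ has marginals $\pi^j$. It has the form \eqref{form} with
\[
c_i(\theta_i)=\sum_n\gamma(n)\prod_j\frac{h_i^j(\theta_i^j,n)}{\gamma(n)}.
\]
Given $\theta^j$, the counter $k_i$ has law $h_i^j(\theta_i^j,\cdot)$. Given $(\theta^j,k)$, the law of $\theta_i^{-j}$ depends only on $k_i$. Hence $\pi^*$ is belief-preserving. The product form also shows that the law of $k_i$ given the whole state $\theta$ depends only on $\theta_i$. So bidder $i$ can simulate $k_i$ by private randomization.

\medskip
\noindent\textbf{\textit{Step 4: Deviations.}} Fix a mechanism and an equilibrium under $\pi^*$. Let $\hat q^j(\theta)$ and $\hat t_i(\theta)$ be the expected allocations and payments at the type profile $\theta$. Let $T_i=\E[\hat t_i(\theta)]$, which is finite by \eqref{ps}. Define
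\[
y^j(\theta^j)=\sum_k\gamma(k)\,w_k^j(\theta^j)\sum_{\theta^{-j}}\hat q^j(\theta^j,\theta^{-j})\prod_{j'\ne j}\pi_k^{j'}(\theta^{j'}).
\]
This is a lottery over $X^j$, and it equals $\E[\hat q^j(\theta)\mid\theta^j]$ on the support of $\pi^j$. Bidder $i$'s expected equilibrium payoff is thus $\sum_jV_i^j(y^j)-T_i$.

Consider the following deviation. Bidder $i$ simulates $k_i$. If $k_i=0$, he sends $0$. Otherwise he draws, independently across goods, an observation $\tilde\theta_i^j$ with probability
\[
K_i^j(\theta_i^j,\tilde\theta_i^j)\,h_i^j(\tilde\theta_i^j,k_i-1)\big/h_i^j(\theta_i^j,k_i),
\]
and he plays as type $\tilde\theta_i$. Write $\tilde\theta=(\tilde\theta_i,\theta_{-i})$. Given counters $k$ with $k_i\ge1$, the pairs $(\theta^j,\tilde\theta_i^j)$ are independent across goods, with probabilities
\begin{equation}\label{pair}
\rho^{-1}\,\pi^j(\theta^j)\,K_i^j(\theta_i^j,\tilde\theta_i^j)\,w^j_{k-e_i}(\tilde\theta^j).
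\end{equation}
Summing over $\theta_i^j$ and using \eqref{eig} shows that $\tilde\theta^j$ has law $\pi^j_{k-e_i}$. Since $\gamma(k)=\rho\gamma(k-e_i)$, it follows that
\[
\E[\hat t_i(\tilde\theta)\one\{k_i\ge1\}]=\rho\,T_i.
\]
Now use \eqref{pair} for good $j$ and the laws $\pi^{j'}_{k-e_i}$ for the other goods, and sum over $k$. By the definition of $y^j$,
\[
\E[v_i^j(\hat q^j(\tilde\theta),\theta^j)\one\{k_i\ge1\}]=\tilde V_i^j(y^j).
\]
When $k_i=0$, the deviation yields a nonnegative payoff by \eqref{ps}. Equilibrium therefore requires
\[
\sum_jV_i^j(y^j)-T_i\ \ge\ \sum_j\tilde V_i^j(y^j)-\rho\,T_i,
\]
that is, $T_i\le(N+1)\sum_j\big(V_i^j(y^j)-\tilde V_i^j(y^j)\big)$. The expected regret is $\sum_j\E[b^j(y^j(\theta^j),\theta^j)]-\sum_iT_i$. By \eqref{virt}, it is at least $\sum_jB^j$.
\end{proof}

\begin{remark}
With one bidder, every joint distribution with the given marginals is belief-preserving, and Theorem \ref{t2} is the finite case of Carroll's theorem. If the bidders' observations are independent under each $\pi^j$, then \eqref{form} shows that they remain independent under $\pi^*$.
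\end{remark}

\section{Special Cases}\label{s:special}

\subsection{Private Values}

Let $\theta^j$ be the profile of the bidders' values for good $j$, in a bounded box, and let each bidder observe his own value. Theorem \ref{t1} and Example \ref{e1} give the conjectured extension of the model with additional information in \cite{zhang22}.

\begin{corollary}
Suppose that the designer knows only that the distribution of the value profile for each good $j$ lies in a nonempty closed convex set $\Pi^j$. Then the minimax regret over continuous mechanisms is the sum of the single-good minimax regrets, and finite separate mechanisms approach it. The same holds for maxmin revenue.
\end{corollary}

\subsection{Single-Good Solutions and Interdependent Values}

Explicit single-good solutions often use discontinuous mechanisms. They can still be combined.

\begin{corollary}\label{c:assemble}
Suppose that the knowledge is a product. For each $j$, let $\M^j$ be any single-good mechanism with regret cap at most $\bar R^j$. Suppose that $\C^j$ contains a structure with independent types under which every equilibrium of every finite mechanism has expected regret at least $\bar R^j$. Then no continuous mechanism has a lower regret cap than $\bigotimes_j\M^j$.
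\end{corollary}

\begin{proof}
A Bayesian game with finite action sets, bounded payoffs and independent types has an equilibrium \citep{mw85}. So every finite mechanism for good $j$ has regret cap at least $\bar R^j$. By Proposition \ref{p1} and Theorem \ref{t1}, $GER(\bigotimes_j\M^j)\le\sum_j\bar R^j\le\Rs=R^*$.
\end{proof}

For a common-value good with a known distribution that meets their regularity conditions, \cite{bd21} construct such a pair, in which the mechanism is a proportional auction. Suppose that a designer sells several such goods and knows neither their joint distribution nor the bidders' information. Then no continuous mechanism guarantees more revenue than one proportional auction for each good.

Theorem \ref{t2} removes the restriction to continuous mechanisms when the single-good guarantees are tight on finite type spaces.

\begin{corollary}\label{c:all}
Suppose that the knowledge is a product, and fix $\epsilon>0$. Suppose that each $\C^j$ contains a structure with finitely many types under which every equilibrium of every finite mechanism has expected regret at least $R^j-\epsilon$. Then there is an admissible structure under which every equilibrium of every mechanism, continuous or not, has expected regret at least $R^*-J\epsilon$.
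\end{corollary}

\begin{proof}
Apply Theorem \ref{t2} with states $(\theta^j,s^j)$ and observations $(\theta_i^j,s_i^j)$. Since $\M^{j*}$ is finite, $B^j\ge R^j-\epsilon$. The distribution $\pi^*$ is belief-preserving, so its projections are garblings of the given structures, and it is admissible. Finally, $R^*=\sum_jR^j$ by Theorem \ref{t1}.
\end{proof}

The strong minimax theorem of \cite{bd20} verifies this hypothesis, for every $\epsilon$, for a revenue-maximizing seller of one good who knows the finitely supported joint distribution of the bidders' ex-post values and nothing about their information.

\subsection{Linking Social Decisions}

A good may also be a public project or a trade between two agents. When many such problems are independent, linking them can remove most of the inefficiency caused by private information \citep{js07,fn10}. This gain is not robust to unknown dependence.

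In the finite setting of Section \ref{s:known}, let $W^{\mathrm{sep}}$ be the largest expected total value attainable with $J$ single-good BIC and BIR direct mechanisms whose expected revenues have a nonnegative sum.

\begin{corollary}
For every $\epsilon>0$, there is a belief-preserving distribution under which every equilibrium of every mechanism that has nonnegative expected revenue has expected total value at most $W^{\mathrm{sep}}+\epsilon$.
\end{corollary}

\begin{proof}
Let $W^j$ and $T^j$ be the expected total value and revenue of a BIC and BIR mechanism for good $j$. By linear programming duality, $\sum_j\max(W^j+\kappa_0T^j)=W^{\mathrm{sep}}$ for some $\kappa_0\ge0$. BIR bounds $T^j$ from above. So for $\kappa$ slightly larger than $\kappa_0$, we have $\sum_j\max(W^j+\kappa T^j)\le W^{\mathrm{sep}}+\epsilon$. Apply Theorem \ref{t2} with $b^j=-\sum_iv_i^j/\kappa$. Under $\pi^*$, expected total value plus $\kappa$ times expected revenue is at most $W^{\mathrm{sep}}+\epsilon$ in every equilibrium of every mechanism.
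\end{proof}

\section{Discussion}\label{s:disc}

\subsection{Solution Concept}

Theorem \ref{t1} concerns continuous mechanisms. Some restriction is needed for the regret cap to be meaningful, because an arbitrary mechanism may have no equilibrium exactly where its regret would be high. Theorem \ref{t2} and Corollary \ref{c:all} need no such restriction, but they use finite type spaces. I do not claim that the infimum $R^*$ is always attained.

Assumption (A2) lets nature use signals that only correlate the bidders' behavior. Together with (A1), it generally rules out a designer who is uncertain about the prior but certain that bidders have no additional information. Theorem \ref{t1} therefore generalizes the model in the Appendix of \cite{zhang22}, rather than the model in his main text. The proofs also use the common prior and the freedom to choose payments. They say nothing about a designer who is restricted to dominant strategies or to ex-post individual rationality, or who faces budget-constrained bidders.

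\subsection{Convexity}

Convexity cannot be dropped from Theorem \ref{t1}. Consider one bidder and two goods, with regret measured against the full surplus. The value of good 1 is $1$ or $2$ with equal probability. The value of good 2 is a constant, either $1$ or $2$, but the designer does not know which. This knowledge satisfies all the assumptions except convexity.

A value uniformly distributed on $\{1,2\}$ yields revenue of at most $1$ and surplus of $3/2$. So a finite separate mechanism has regret at least $1/2$ on good 1. It also has regret at least $1/2$ on good 2 for one of the two constants. Its regret cap is therefore at least $1$. Now offer the bundle at the price $3-\eta$ with probability $2/3$, and at the price $2-\eta$ with probability $1/3$, for a small $\eta>0$. If the constant is $1$, the surplus is $5/2$ and the revenue is at least $5/3-\eta$. If the constant is $2$, the surplus is $7/2$ and the revenue is $8/3-\eta$. The regret cap is at most $5/6+\eta$.

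\subsection{Complementarity}

The outcome set $X^j$ is an arbitrary finite set. A good may thus be a group of items with any complementarities among them, and the designer may know how values within the group are related. Both theorems then say that the groups can be sold separately. They do not cover complementarities between groups.

\section{Concluding Remarks}\label{s:conc}

The separation found by \cite{zhang22} does not depend on upper bounds being the only information, on private values, or on a worst case without competition. Under the assumptions of Theorems \ref{t1} and \ref{t2}, it follows from additive preferences, transferable utility and ignorance of the dependence across goods. The robust multi-good problem then reduces to single-good problems. Most of those have no known explicit solution, and each new one can be carried over to many goods. It remains open which partial knowledge of the dependence makes linking worthwhile when there are many bidders.

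\appendix
\section{Verification of the Examples}

In Example \ref{e1}, the map from an information structure to its state distribution is affine and continuous, and garbling does not change that distribution. So (A1) and (A2) hold.

In Example \ref{e2}, the condition on $\delta^j$ is that its state marginal is $\pi^j$ and that
\[
\E_{\delta^j}\Big[f(s_i)\big(g(\theta^j)-\E_{\pi^j}[g\mid\theta_i^j]\big)\Big]=0
\]
for all $i$ and all continuous $f$ and $g$. These conditions are linear in $\delta^j$. The function $\E_{\pi^j}[g\mid\theta_i^j]$ can be approximated in $L^1(\pi^j)$ by continuous functions. Hence the left side is weak$^*$ continuous on the set of structures with marginal $\pi^j$, which gives (A1).

For (A2), let $\tilde s$ be the signals of a garbling, and let $f$ be bounded and measurable. Then $\E[f(\tilde s_i)\mid\theta^j,s]=\phi(\theta_i^j,s_i)$ for some function $\phi$. Since $s_i$ is independent of $\theta^j$ given $\theta_i^j$, the conditional expectation of $\phi(\theta_i^j,s_i)$ given $\theta^j$ depends only on $\theta_i^j$. So $\tilde s_i$ is also independent of $\theta^j$ given $\theta_i^j$.

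\begin{thebibliography}{99}

\bibitem[Bachrach et~al.(2026)]{bctyz26}
Bachrach, N., Chen, Y.-C., Talgam-Cohen, I., Yang, X., and Zhang, W. (2026). Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208.

\bibitem[Bergemann and Morris(2016)]{bm16}
Bergemann, D. and Morris, S. (2016). Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11:487--522.

\bibitem[Brooks and Du(2020)]{bd20}
Brooks, B. and Du, S. (2020). A strong minimax theorem for informationally-robust auction design. Working paper.

\bibitem[Brooks and Du(2021)]{bd21}
Brooks, B. and Du, S. (2021). Optimal auction design with common values: An informationally robust approach. \emph{Econometrica}, 89:1313--1360.

\bibitem[Brooks and Du(2024a)]{bd24a}
Brooks, B. and Du, S. (2024a). On the structure of informationally robust optimal mechanisms. \emph{Econometrica}, 92:1391--1438.

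\bibitem[Brooks and Du(2024b)]{bd24b}
Brooks, B. and Du, S. (2024b). Dual reductions and the first-order approach for informationally robust mechanism design. Working paper.

\bibitem[Carroll(2017)]{carroll17}
Carroll, G. (2017). Robustness and separation in multidimensional screening. \emph{Econometrica}, 85:453--488.

\bibitem[Che and Zhong(2021)]{cz22}
Che, Y.-K. and Zhong, W. (2021). Robustly optimal mechanisms for selling multiple goods. arXiv:2105.02828.

\bibitem[Cr\'emer and McLean(1988)]{cm88}
Cr\'emer, J. and McLean, R. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. \emph{Econometrica}, 56:1247--1257.

\bibitem[Deb and Roesler(2021)]{dr21}
Deb, R. and Roesler, A.-K. (2021). Multi-dimensional screening: Buyer-optimal learning and informational robustness. arXiv:2105.12304.

\bibitem[Fang and Norman(2010)]{fn10}
Fang, H. and Norman, P. (2010). Optimal provision of multiple excludable public goods. \emph{American Economic Journal: Microeconomics}, 2(4):1--37.

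\bibitem[Gravin and Lu(2018)]{gl18}
Gravin, N. and Lu, P. (2018). Separation in correlation-robust monopolist problem with budget. In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Jackson and Sonnenschein(2007)]{js07}
Jackson, M. and Sonnenschein, H. (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75:241--257.

\bibitem[Ko\c{c}yi\u{g}it et~al.(2020)]{kkr20}
Ko\c{c}yi\u{g}it, \c{C}., Kuhn, D., and Rujeerapaiboon, N. (2020). Regret minimization and separation in multi-bidder multi-item auctions. Working paper.

\bibitem[Kolesnikov et~al.(2022)]{kstz22}
Kolesnikov, A., Sandomirskiy, F., Tsyvinski, A., and Zimin, A. (2022). Beckmann's approach to multi-item multi-bidder auctions. arXiv:2203.06837.

\bibitem[McAfee et~al.(1989)]{mmw89}
McAfee, R.~P., McMillan, J., and Whinston, M. (1989). Multiproduct monopoly, commodity bundling, and correlation of values. \emph{Quarterly Journal of Economics}, 104:371--383.

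\bibitem[Milgrom and Weber(1985)]{mw85}
Milgrom, P. and Weber, R. (1985). Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research}, 10:619--632.

\bibitem[Myerson(1981)]{myerson81}
Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73.

\bibitem[Myerson(1997)]{myerson97}
Myerson, R. (1997). Dual reduction and elementary games. \emph{Games and Economic Behavior}, 21:183--202.

\bibitem[Sion(1958)]{sion58}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176.

\bibitem[Zhang(2022)]{zhang22}
Zhang, W. (2022). Auctioning multiple goods without priors. arXiv:2204.13726.

\end{thebibliography}
\end{document}
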